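# Limits of Reordering for the Circular–Dyadic Convolution Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular and dyadic convolution of length $N=2^m$ are known to coincide only on a filter subspace of dimension $m+1$. We ask how much more a Hadamard layer can reproduce when its inputs and outputs are arbitrarily permuted and sign-flipped, its filter is retrained, and it need only capture a fixed fraction $\alpha$ of the output energy. We prove three results. First, every such layer captures only $(\log N)^{O(\log(1/\alpha))}$ of the $N$ delays, which is optimal up to the constant in the exponent for $\alpha\le 1/4$. Second, it captures only polylogarithmically many of the $N$ sinusoids. Earlier results on arbitrary reorderings bound averages, and such bounds cannot bring either count below $N^{0.58}$. Third, the polylogarithmic limit fails for general filters. An explicit reordering captures $7/8$ of the energy of every filter in a subspace of dimension $N^{(1/3-o(1))/\log\log N}$, which the natural order cannot do.

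## 1 Introduction

The Hadamard transform diagonalizes dyadic convolution using only additions and subtractions, so it is an attractive substitute for the discrete Fourier transform (DFT) in convolution layers. Fauber and Moradzadeh [1] analyzed the error of this substitution. They showed that only an $(m+1)$-dimensional space of filters is reproduced exactly, and that for a random filter the two outputs are asymptotically uncorrelated.

Their analysis labels positions by binary expansion and uses the same filter in both convolutions. An implementation need not do either. It can permute its inputs and outputs, change their signs, and learn a different filter. We first check that these freedoms do not enlarge the zero-error subspace (Section 4.1). That argument is algebraic and gives no information once some error is allowed.

Three results describe the approximate case. First (*delays*): under any reordering, all but polylogarithmically many delays lose almost all of their energy, and the natural order is optimal up to a constant factor in the exponent. Second (*sinusoids*): under any reordering, only polylogarithmically many DFT vectors have constant correlation with a Walsh function. Third (*subspaces*): a Chinese remainder reordering nevertheless reproduces a subspace of dimension $2^{\Omega(m/\log m)}$ with relative squared error at most $1/8$.

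## 2 Related Work

**Arbitrary reorderings.** Sanders [2], addressing a question of Lovett, showed that a bijection between $\mathbb Z_N$ and $\mathbb F_2^m$ respects at most an $O(N^{-1/11})$ fraction of sums. The best exponent is related to the sums-differences problem of Katz and Tao [3], for which Zong [4] recently gave a parity-based construction. Hinrichs and Wenzel [5] and Sanders [6] studied the inequivalence of rearranged Walsh and trigonometric systems. The counting bounds in this literature control averages over all differences or frequencies. In the natural order the alignments of the $N$ delays, or of the $N$ sinusoids, already sum to $2(3/2)^{m-1}>N^{0.58}$. Markov's inequality therefore cannot give a smaller count. We know of no earlier subpolynomial bound valid for all reorderings.

**The natural order and exact agreement.** Lipmaa, Wallén and Dumas [7] computed differential probabilities between addition and XOR in the natural order. Kovács and Servatius [8] studied circulant digraphs that are also Cayley digraphs of other abelian 2-groups. Proposition 1 adapts the standard Galois argument for integral circulant graphs [9].

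**Techniques.** Section 4.2 counts conditionally independent copies in two ways, as in [3] and in the entropic Balog–Szemerédi–Gowers lemma [10]. The contrast between doubling in the integers and doubling modulo 2 also drives [2] and [11]. The index map in Section 4.4 is that of Agarwal and Cooley [12]. Dvir and Liu [13] used products of primes of similar size to prove that circulants are not rigid.

## 3 Preliminaries

Throughout, $N=2^m$ with $m\ge2$, logarithms are to base 2, and $\mathbb H$ denotes Shannon entropy. Filters may be complex. The circulant matrix of $u$ is $(\mathbf C^u)_{x,y}=u[x-y]$ for $x,y\in\mathbb Z_N$.

### 3.1 Reordered Hadamard Layers

A *layer* consists of bijections $f,g:\mathbb Z_N\to\mathbb F_2^m$ and gains $p[x],q[y]$ of modulus one. With a dyadic filter $w$, it computes

$$(\mathbf H^w)_{x,y}=p[x]\;w[f(x)\oplus g(y)]\;q[y].$$

The *natural layer*, studied in [1], has $f=g$ equal to binary expansion and $p=q=1$.

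### 3.2 Alignment

For a fixed layer, the *alignment* of a nonzero filter $u$ is

$$A(u)=\max_{w\ne0}\frac{|\langle \mathbf C^u,\mathbf H^w\rangle_F|^2}{N^2\|u\|_2^2\|w\|_2^2}
=1-\min_w\frac{\|\mathbf C^u-\mathbf H^w\|_F^2}{\|\mathbf C^u\|_F^2}.$$

Thus $1-A(u)$ is the error-to-output energy ratio on white inputs after the best retraining of $w$. In the natural layer, $A(u)\ge (Q(u)/N\|u\|_2^2)^2$ for real $u$, where $Q$ is the alignment scalar of [1].

### 3.3 Graphs of Reorderings

Let $G=\mathbb Z_N\times\mathbb F_2^m$. A *graph* is a set $\Gamma_f=\{(x,f(x))\}\subset G$ with $f$ a bijection. We use two properties:

- Either coordinate determines a point of a graph.
- The doubling map $2(x,b)=(2x,0)$ is two-to-one on a graph.

The *matching rate* of $(a,b)\in G$ is

$$r(a,b)=\Pr_y[f(y+a)\oplus g(y)=b]=\frac{|\Gamma_g\cap(\Gamma_f-(a,b))|}{N}.$$

## 4 Results

### 4.1 Zero-Error Filters

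The dimension $m+1$ found in [1] cannot be increased.

**Proposition 1 (Zero-error dimension).** *For every layer, the filters $u$ such that $\mathbf C^u=\mathbf H^w$ for some $w$ form a space of dimension at most $m+1$. This remains true for arbitrary nonzero gains.*

*Proof.* Choose a matrix $\mathbf C^{u_1}=\mathbf H^{w_1}$ in the space whose support contains all the other supports. Divide entrywise by it, with $0/0=0$. This injective linear map cancels the gains, so we may assume $p=q=1$.

The space $\mathcal U$ of filters is then defined by equations $u[a]=u[a']$, so it has a rational basis. Choose a rational $u_0\in\mathcal U$ whose DFT $\hat u_0$ is nonzero wherever the DFT of some member of $\mathcal U$ is nonzero. The linear map $u\mapsto\hat u\,\overline{\hat u_0}$ is injective on $\mathcal U$.

For rational $u\in\mathcal U$, its image lists the eigenvalues of the rational circulant $\mathbf C^u(\mathbf C^{u_0})^\top$. This matrix is permutation-similar to a product of two rational dyadic convolution matrices. Both are diagonalized by the $\pm1$ Hadamard matrix, so the eigenvalues are rational.

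Let $\zeta=e^{2\pi\mathrm i/N}$. For odd $j$, the automorphism $\zeta\mapsto\zeta^j$ carries the eigenvalue at $\xi$ to the one at $j\xi$, so these two are equal. Multiplication by odd numbers has $m+1$ orbits on $\mathbb Z_N$, which proves the bound. $\square$

### 4.2 Delays

The first result bounds the number of large matching rates.

**Theorem 2 (Large matching rates).** *For every layer and every $0<\lambda\le m$,*

$$\#\{(a,b): r(a,b)\ge2^{-\lambda}\}\;\le\;2\left(\frac{2m}{\lambda}\right)^{2\lambda}.$$

*The natural layer has at least $\binom m{\lfloor\lambda\rfloor}$ such pairs.*

*Proof.* Call a random pair $(X,Y)$ *admissible* if each of $X$ and $Y$ takes values in a graph. With $S=Y-X$, define its *spread* to be $\mathbb H(S)$ and its *cost* to be $m-\mathbb H(X\mid S)$. Starting from a pair with spread $\kappa$ and cost $c$, we construct an admissible pair with

$$c'\le2c,\qquad \kappa'\ge2\kappa-4c-1.\tag{1}$$

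*(i) The cost at most doubles.* Let $S_1,S_2$ be conditionally independent copies of $S$ given $X$, and put $Y_i=X+S_i$. Then

$$\mathbb H(X,S_1,S_2)=2\mathbb H(X,S)-\mathbb H(X)\ge m+2\kappa-2c.\tag{2}$$

The new pair is $(Y_2,Y_1)$. Its difference is $\Delta=S_1-S_2$, so $\kappa'=\mathbb H(\Delta)$. By (2),

$$\mathbb H(Y_2\mid\Delta)\ge\mathbb H(Y_2\mid S_1,S_2)=\mathbb H(X\mid S_1,S_2)\ge m-2c.$$

*(ii) The spread nearly doubles.* Let $(S_3,S_4)$ be a conditionally independent copy of $(S_1,S_2)$ given $(X,\Delta)$, and put $Y_3=X+S_3$. By (2) again,

$$\mathbb H(X,S_1,\dots,S_4)=2\mathbb H(X,S_1,S_2)-\mathbb H(X,\Delta)\ge m+4\kappa-4c-\kappa'.\tag{3}$$

The relation $S_1-S_2=S_3-S_4$ gives

$$Y_2+Y_3=2X+S_1+S_4.\tag{4}$$

Suppose $Y_2$, $S_1$ and $S_4$ are known. The second coordinate of $2X$ is zero, so (4) determines the second coordinate of $Y_3$. Since $Y_3$ lies in a fixed graph, this determines $Y_3$. Equation (4) now determines $2X$, leaving at most two choices for $X$. Each choice determines $S_2$ and $S_3$.

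The left side of (3) is therefore at most $m+2\kappa+1$. This completes the proof of (1).

*(iii) Iteration.* Suppose $K\ge1$ pairs have $r(a,b)\ge2^{-\lambda}$. Take $S$ uniform among them and, given $S$, take $X$ uniform in $\Gamma_g\cap(\Gamma_f-S)$. The pair $(X,X+S)$ has spread $\kappa_0=\log K$ and cost at most $\lambda$.

After $i$ applications of (1) the cost is at most $2^i\lambda$, so the spreads satisfy

$$\frac{\kappa_{i+1}}{2^{i+1}}\ge\frac{\kappa_i}{2^i}-2\lambda-2^{-i-1}.$$

Since $\kappa_i\le\log|G|=2m$, we obtain $\log K\le1+2\lambda i+2m2^{-i}$ for every integer $i\ge0$. Take $i=\log(m/\lambda)-\theta$ with $0\le\theta<1$. Using $2^\theta\le1+\theta$ gives $\log K\le1+2\lambda\log(2m/\lambda)$.

*(iv) The natural layer.* If $y$ and $a$ have no common 1-bit, then $(y+a)\oplus y=a$. Hence $r(a,a)\ge2^{-\mathrm{popcount}(a)}$. $\square$

Let $\mathbf b_a$ be the standard basis filter, which delays its input by $a$.

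**Corollary 3 (Aligned delays).** *For $0<\lambda\le m$, every layer has at most $2(2m/\lambda)^{2\lambda}$ delays with $A(\mathbf b_a)\ge2^{-\lambda}$. The natural layer has at least $\binom m{\lfloor\lambda/2\rfloor}$.*

*Proof.* We have $|\langle\mathbf C^{\mathbf b_a},\mathbf H^w\rangle_F|\le N\sum_b r(a,b)|w[b]|$. Hence

$$A(\mathbf b_a)\le\sum_b r(a,b)^2\le\max_b r(a,b).$$

In the natural layer, the choice $w=\mathbf b_a$ gives $A(\mathbf b_a)\ge r(a,a)^2$. $\square$

**Remark (Sparse filters).** Any orthonormal family of $s$-tap filters with alignment at least $\alpha$ has at most $m^{O(\log(2s/\alpha))}$ members. To see this, let $D$ be the set of delays with alignment at least $\alpha/(4s)$. The seminorm $\sqrt{A(u)}\|u\|_2$ is at most $\sqrt\alpha/2$ on the part of a member outside $D$. Each member therefore has energy at least $\alpha/4$ on $D$, and Bessel's inequality bounds their number by $4|D|/\alpha$.

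**Remark (Higher dimensions).** For $d$-dimensional circular convolution on $2^m$ points, doubling is at most $2^d$-to-one. The same proof gives the bound $2^d(2m/\lambda)^{2\lambda}$.

### 4.3 Sinusoids

The second result is a frequency-domain counterpart of Theorem 2.

**Theorem 4 (Large Fourier–Walsh correlations).** *There is an absolute constant $C$ with the following property. Let $f:\mathbb Z_N\to\mathbb F_2^m$ be a bijection, let $|p[x]|\le1$ for all $x$, and let $0<\varepsilon\le1$. Then at most $m^{C\varepsilon^{-2}\log(2/\varepsilon)}$ pairs $(\xi,\chi)\in\mathbb Z_N\times\mathbb F_2^m$ satisfy*

$$\Bigl|\frac1N\sum_x p[x]\,e^{2\pi\mathrm i\xi x/N}(-1)^{\chi\cdot f(x)}\Bigr|\ge\varepsilon.$$

*Proof.* See Appendix A. $\square$

**Corollary 5 (Aligned sinusoids).** *Let $u_\xi[a]=e^{2\pi\mathrm i\xi a/N}$. Every layer has at most $m^{O(\alpha^{-1}\log(2/\alpha))}$ frequencies with $A(u_\xi)\ge\alpha$. For each integer $0\le j\le m$, the natural layer has at least $\binom mj$ frequencies with $A(u_\xi)\ge16^{-j}$.*

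*Proof.* Expanding $w$ in Walsh functions gives $A(u_\xi)=\sum_\chi|c_\chi|^2|c'_\chi|^2$. Here $c_\chi$ and $c'_\chi$ are the correlations in Theorem 4 for $(f,\bar p,\xi)$ and $(g,\bar q,-\xi)$. Parseval's identity gives $\sum_\chi|c'_\chi|^2=1$, so $A(u_\xi)\le\max_\chi|c_\chi|^2$ and Theorem 4 applies.

In the natural layer $|c_\chi|=|c'_\chi|$, and the correlation factors over the bits. Let $\theta_i\in[0,1/2]$ be the distance from $2^{i+1}\xi/N$ to the nearest integer. Concavity of $\log\cos$ gives

$$\max_\chi|c_\chi|=\prod_{i=0}^{m-1}\cos(\pi\theta_i/2)\ge2^{-\sum_i\theta_i}.$$

By the triangle inequality, each 1-bit of $\xi$ contributes at most $1/2+1/4+\dots\le1$ to $\sum_i\theta_i$. Hence $A(u_\xi)\ge16^{-\mathrm{popcount}(\xi)}$. $\square$

### 4.4 A Large Subspace with Small Error

The third result shows that these bounds do not extend to arbitrary orthogonal filters.

**Theorem 6 (Chinese remainder reordering).** *For all sufficiently large $m$, there is a layer with $f=g$ and $p=q=1$ such that $A(u)\ge7/8$ for every nonzero $u$ in a subspace of dimension*

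$$2^{(1/3-o(1))\,m/\log m}=N^{(1/3-o(1))/\log\log N}.$$

*The subspace has a real basis.*

*Proof.*

*(i) The reordering.* Put $l=\lceil3\log m\rceil$, $J=\lfloor\sqrt m\rfloor$, $n=\lfloor(m-2J)/l\rfloor$ and $s=m-ln\ge2J$. Ingham [14] proved that $[x,x+x^{2/3}]$ contains $(1+o(1))x^{2/3}/\ln x$ primes. We can therefore choose distinct primes $M_1,\dots,M_n\in[2^l-2^{2l/3},2^l]$.

Let $M=\prod_iM_i$ and $N_0=M2^s$. Since $M_i/2^l\ge1-1/m$ and $n=o(m)$, we have $(1-o(1))N\le N_0\le N$. For $0\le y<N_0$, define

$$f(y)=\bigl(y\bmod M_1,\ \dots,\ y\bmod M_n,\ \lfloor y/M\rfloor\bigr),$$

written as $n$ blocks of $l$ bits followed by one block of $s$ bits. This map is injective. Extend it arbitrarily to a bijection.

*(ii) The filters.* For any function $\Phi$ on the subsets of $\{1,\dots,n\}$, put

$$U(a)=\Phi(\{i:M_i\nmid a\}),\qquad U'(b_1,\dots,b_n)=\Phi(\{i:b_i\ne0\}).$$

Let $k$ range over $J,\dots,2J-1$, and set $L_k=M2^k$ and $\phi_k(a)=\max(0,1-|a|/L_k)$. Each $L_k$ divides $N_0$ and is at most $N/2$. Representing $a$ in $[-N/2,N/2)$, define

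$$u[a]=U(a)\sum_k2^{-k/2}\phi_k(a),\qquad
w[b_1,\dots,b_n,t]=U'(b_1,\dots,b_n)\sum_k2^{-k/2}\,\mathbf 1[t<2^k].$$

The linear map $\Phi\mapsto u$ is injective because the window is positive on $[0,M)$. Its image has dimension $2^n$, as required, and real $\Phi$ give real filters.

*(iii) The inner product.* For $x,y<N_0$,

$$w[f(x)\oplus f(y)]=U(x-y)\sum_k2^{-k/2}\,\mathbf 1\bigl[\lfloor x/L_k\rfloor=\lfloor y/L_k\rfloor\bigr].$$

Exactly $N_0\phi_k(a)$ pairs with $x-y=a$ lie in a common interval of the $k$-th partition. The entries with $x,y<N_0$ therefore contribute exactly $N_0\|u\|_2^2$ to $\langle\mathbf C^u,\mathbf H^w\rangle_F$. By Cauchy–Schwarz, each remaining row or column contributes at most $\|u\|_2\|w\|_2$ in absolute value. Thus

$$\sqrt{A(u)}\ge\frac{N_0}{N}\,\frac{\|u\|_2}{\|w\|_2}-2\Bigl(1-\frac{N_0}N\Bigr).\tag{5}$$

*(iv) The norms.* Take the norm of $U$ over one period. A set $I$ occurs $\prod_{i\in I}(M_i-1)$ times in $U$ and $(2^l-1)^{|I|}$ times in $U'$. Hence $\|U\|_2^2\ge(1-o(1))\|U'\|_2^2$, uniformly in $\Phi$. Direct expansion gives

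$$\|w\|_2^2=\|U'\|_2^2\sum_{k,k'}2^{-|k-k'|/2}.$$

For $k\le k'$, the function $\phi_k\phi_{k'}$ has integral $L_k(1-2^{k-k'}/3)$ and total variation 2. Its sum over any residue class modulo $M$ is therefore at least $2^k(1-2^{k-k'}/3)-2$. It follows that

$$\|u\|_2^2\ge\|U\|_2^2\sum_{k,k'}2^{-|k-k'|/2}\Bigl(1-\tfrac13\,2^{-|k-k'|}-2^{1-J}\Bigr).$$

For fixed $0<z<1$ we have $\sum_{k,k'}z^{|k-k'|}=(1+o(1))J\frac{1+z}{1-z}$. Consequently

$$\frac{\|u\|_2^2}{\|w\|_2^2}\ge1-\frac13\cdot\frac{1+2^{-3/2}}{1-2^{-3/2}}\cdot\frac{1-2^{-1/2}}{1+2^{-1/2}}-o(1)=0.8802\ldots-o(1).$$

Together with (5), this gives $A(u)\ge7/8$ for large $m$. $\square$

Retraining the filter without reordering cannot achieve this.

**Proposition 7 (The natural order).** *Fix $\alpha>0$. In the natural layer, a subspace on which $A(u)\ge\alpha$ has dimension at most $2^{O_\alpha(m^{4/5})}$.*

*Proof.* See Appendix B. $\square$

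## 5 Discussion

**Doubling as the common obstruction.** In $G$, the points $z+z'$ and $z-z'$ have the same XOR coordinate, while their cyclic coordinates differ by twice that of $z'$. In Theorem 2 this forces an entropy to nearly double at each step. In Theorem 4 it halves the logarithm of a density. Either process can continue for only $O(\log m)$ steps, which explains why both bounds are polynomial in $m$.

**Exact and approximate agreement.** No layer improves on the zero-error dimension of [1], and none captures more than polylogarithmically many delays or sinusoids. At relative squared error $1/8$, however, the attainable dimension is nearly exponential in $m$. The gain comes from the fact that testing equality of residues does not depend on a group law, so a prime just below $2^l$ can stand in for $l$ bits.

**Remaining gaps.** The exponents in Theorem 2 differ by a factor of two for integer $\lambda$. The exponent in Corollary 5 is nearly linear in $1/\alpha$, whereas the example gives only a logarithmic one. We have no matching upper bound for Theorem 6, and we do not know whether its error can be made to tend to zero.

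## Appendix A: Proof of Theorem 4 (Large Fourier–Walsh Correlations)

We show that a short random walk with steps in $\pm\Gamma_f$ is unlikely to end in any given small set. If there were too many large correlations, they would either define a small set violating this or allow us to increase the correlations by reweighting.

Call a probability measure $\nu$ on $\Gamma_f$ *$B$-bounded* if every point has mass at most $B/N$. Let $Z_k=\sum_{i=1}^k\sigma_iX_i$, where $X_i\sim\nu$, the $\sigma_i$ are uniform signs, and all are independent. Densities and the average $\mathbb E_z$ refer to the uniform measure on $G$.

**Lemma 8 (Escape from small sets).** *If $\nu$ is $B$-bounded, $\Omega\subset G$ has density $\beta$, and $\Lambda\ge1$, then*

$$\Pr[Z_k\in\Omega]\le2\Lambda^2\beta+4m(3/4)^k+kB/\Lambda.$$

*Proof. Step 1: Opposite steps.* Let $0\le h\le P$ and $\mathbb E_zh\le1$. We claim that for every set $\Omega$ of density $\beta$,

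$$\mathbb E_z\mathbb E_{X\sim\nu}\;h(z)\,\mathbf 1_\Omega(z+X)\,\mathbf 1_\Omega(z-X)\le B\sqrt{2P}\,\beta.\tag{6}$$

At the cost of a factor $B$, we may take $X$ uniform on $\Gamma_f$. Condition on the common second coordinate $b$ of $z\pm X$, and let $\beta_b$ be the density of $\Omega$ in that fiber.

The value $b$ is uniform and independent of $z$, so the conditional expectation is at most 1. Also, $z+X$ is uniform and independent of $X$, and $z-X=(z+X)-2X$. Since $2X$ is uniform on $2\mathbb Z_N\times\{0\}$, the conditional expectation is at most $2P\beta_b^2$. It is therefore at most the geometric mean $\sqrt{2P}\beta_b$ of these two bounds. Averaging over $b$ proves (6).

*Step 2: A recursion for tails.* Let $h_k$ be the density of $Z_k$ and put $\tau_k(P)=\mathbb E_z(h_k-P)_+$. Fix $0<P'\le P$, and let $\Omega'=\{h_{k+1}>P'\}$, which has density $\beta'\le1/P'$. Then

$$\tau_{k+1}(P')=\mathbb E_z\mathbb E_X\,h_k(z)\,\frac{\mathbf 1_{\Omega'}(z+X)+\mathbf 1_{\Omega'}(z-X)}2-P'\beta'.$$

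Split $h_k$ into $\min(h_k,P')$, $(h_k-P)_+$ and a remainder. The first two parts contribute at most $P'\beta'$ and $\tau_k(P)$ to the expectation. The remainder lies in $[0,P]$ and has mean $\tau_k(P')-\tau_k(P)$. To it we apply the inequality $s+t\le1+st$ for $s,t\in\{0,1\}$, followed by (6). The result is

$$\tau_{k+1}(P')\le\tfrac12\tau_k(P')+\tfrac12\tau_k(P)+B\sqrt P/P'.$$

*Step 3: Solving the recursion.* Put $P_j=\Lambda^2N^{2/2^j}$, so that $\sqrt{P_j}/P_{j+1}=1/\Lambda$. We have $\tau_k(P_0)=0$ and $\tau_0(P_j)\le1$. Induction on $k$ gives

$$\tau_k(P_j)\le2^j(3/4)^k+kB/\Lambda.$$

For $j=\lceil\log(2m)\rceil$ we have $2^j\le4m$ and $P_j\le2\Lambda^2$. The lemma follows from $\Pr[Z_k\in\Omega]\le P_j\beta+\tau_k(P_j)$. $\square$

For a character $\gamma$ of $G$, write $\hat\nu(\gamma)=\mathbb E_\nu\gamma$. From now on, fix $k=\lceil5\log(128m)\rceil\ge40$.

**Lemma 9 (Increment).** *Let $\nu$ be $B$-bounded, and let $D$ be a nonempty set of characters with $|\hat\nu|\ge\delta>0$ on $D$. At least one of the following holds.*

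1. *There are a $2B$-bounded measure $\nu'$ and a set $D'\subset D$ such that $|D'|\ge\delta^{2k}|D|/4$ and $|\hat\nu'|^2\ge\delta^2+\delta^4/1024$ on $D'$.*
2. *$|D|\le B^2(2/\delta)^{2k}$.*

*Proof.* For $\gamma,\gamma'\in D$, put

$$\rho(\gamma,\gamma')=\frac{|\hat\nu(\gamma\overline{\gamma'})|}{|\hat\nu(\gamma)\hat\nu(\gamma')|}\le\delta^{-2}.$$

**Case A** ($\rho>9/8$ for more than a $\delta^{2k}$ fraction of pairs). Fix $\gamma'$ for which at least $\delta^{2k}|D|$ characters $\gamma$ have $\rho>9/8$. Write

$$\overline{\gamma'}-\mathbb E_\nu\overline{\gamma'}=2\psi_1+2\mathrm i\psi_2,$$

where the $\psi_j$ are real, have $\nu$-mean zero, and satisfy $|\psi_j|\le1$.

Each such $\gamma$ has $|\mathbb E_\nu\,\gamma\cdot(2\psi_1+2\mathrm i\psi_2)|\ge\delta^2/8$. Hence $|\mathbb E_\nu\gamma\psi_j|\ge\delta^2/32$ for some $j$. By the parallelogram law, one of the probability measures $\nu'=(1\pm\psi_j)\nu$ satisfies $|\hat\nu'(\gamma)|^2\ge\delta^2+\delta^4/1024$. One of the four choices of $j$ and sign works for at least a quarter of these $\gamma$. This gives the first alternative.

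**Case B** (otherwise). For $0\le s\le k$, define

$$F_s(z)=\frac1{|D|}\sum_{\gamma\in D}\frac{\gamma(z)}{\hat\nu(\gamma)^s\,\overline{\hat\nu(\gamma)}^{\,k-s}}.$$

Orthogonality gives $\mathbb E_z|F_s|^2\le\delta^{-2k}/|D|$. The set $\Omega=\bigcup_s\{|F_s|\ge1/2\}$ therefore has density

$$\beta\le4(k+1)\delta^{-2k}/|D|.$$

Let $W=F_s(Z_k)$, where $s$ is the number of positive signs $\sigma_i$. Conditioning on the signs gives

$$\mathbb EW=1,\qquad\mathbb E|W|^2\le\mathbb E_{\gamma,\gamma'}\,\rho^k\le(9/8)^k+1\le2(9/8)^k.$$

By Cauchy–Schwarz, $\Pr[Z_k\in\Omega]\ge\Pr[|W|\ge1/2]\ge\frac18(8/9)^k$.

Apply Lemma 8 with $\Lambda=32kB(9/8)^k$. Since $(32/27)^k\ge128m$, each of its last two terms is at most $\frac1{32}(8/9)^k$. Thus $2\Lambda^2\beta\ge\frac1{16}(8/9)^k$, and

$$|D|\le2^{17}k^2(k+1)\,(9/8)^{3k}B^2\delta^{-2k}\le B^2(2/\delta)^{2k}.$$

The last step uses $(9/8)^3\le2$ and $2^{17}k^2(k+1)\le2^k$ for $k\ge40$. $\square$

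*Conclusion.* Suppose $K\ge1$ pairs satisfy the inequality of Theorem 4, and view them as characters of $G$. Write $p=\sum_{j=0}^3\mathrm i^jp_j$ with $0\le p_j\le1$. For some $j$, at least $K/4$ of the pairs have correlation at least $\varepsilon/4$ when $p_j$ replaces $p$. The mean of this $p_j$ lies in $[\varepsilon/4,1]$. Normalizing it gives a $(1/\delta_0)$-bounded measure with $|\hat\nu|\ge\delta_0=\varepsilon/4$ on these characters.

Apply Lemma 9 repeatedly. Since $\delta\le1$ throughout, each use of the first alternative lowers $\delta^{-2}$ by $1/(1024+\delta^2)\ge1/1025$. The second alternative therefore occurs after $t\le1025\delta_0^{-2}$ increments. Hence

$$K\le4\,\bigl(4\delta_0^{-2k}\bigr)^t\,(2^t/\delta_0)^2\,(2/\delta_0)^{2k}=m^{O(\varepsilon^{-2}\log(2/\varepsilon))}.\qquad\square$$

## Appendix B: Proof of Proposition 7 (The Natural Order)

Let $R_{b,a}=r(a,b)$ for the natural layer, so that $A(u)=\|Ru\|_2^2/\|u\|_2^2$. If $A\ge\alpha$ on a subspace of dimension $d$, then $d\alpha^n\le\operatorname{tr}(RR^\top)^n$ for every $n$. We bound this trace for $n\ge36$.

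*Step 1: The Gram matrix.* Row $b$ of $R$ is the law of $(y\oplus b)-y=\sum_i\sigma_ib_i2^i$ modulo $N$, with independent uniform signs. Thus $(RR^\top)_{b,b'}$ is the probability that $\sum_i(\sigma_ib_i+\sigma'_ib'_i)2^i$ vanishes modulo $N$.

Process this sum from bit 0 upward. While the lower bits vanish, the carry $c_i$ lies in $\{0,\pm1\}$, and bit $i$ vanishes exactly when $|c_i|=b_i\oplus b'_i$. In that event, $c_{i+1}=0$ if $b_i=b'_i=0$, and otherwise $|c_{i+1}|$ is a fair bit. Hence

$$(RR^\top)_{b,b'}=\mathbf 1[b_0=b'_0]\prod_{i=0}^{m-2}
\begin{cases}\mathbf 1[b_{i+1}=b'_{i+1}]&\text{if }b_i=b'_i=0,\\ 1/2&\text{otherwise.}\end{cases}$$

In particular, $\operatorname{tr}RR^\top=2(3/2)^{m-1}$, the sum quoted in Section 2.

*Step 2: A chain on bit slices.* Expand $\operatorname{tr}(RR^\top)^n$ over $b^1,\dots,b^n$. View the slice $v_i=(b^1_i,\dots,b^n_i)$ as a coloring of the $n$-cycle, and set $v_{-1}=\mathbf 0$. Let $e(v)$ count the edges that touch a 1. By Step 1, the trace is the total weight of the paths $v_{-1},\dots,v_{m-1}$ under these rules:

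- From $\mathbf 0$, the next slice is $\mathbf 0$ or $\mathbf 1$, each with weight 1.
- From $v\ne\mathbf 0$, delete the edges that touch a 1 and color the $e(v)$ resulting arcs with independent fair bits.

*Step 3: Returns to zero are unlikely.* Start the second rule at $\mathbf 1$ and stop it at $\mathbf 0$. Put $V(v)=e(v)^{-1/2}$ and $V(\mathbf 0)=0$.

From $v\ne\mathbf 0$, the number $\omega$ of bichromatic edges in the next slice $v'$ is $\mathrm{Bin}(e(v),1/2)$ conditioned to be even. Therefore $\mathbb E\frac1{\omega+1}=\frac2{e(v)+1}$.

The slice $v'$ and its complement are equally likely. One of them has $e\ge n/2$. The other is either $\mathbf 0$ or has $e\ge\omega\ge2$, so it has $V^2\le\frac3{2(\omega+1)}$. Jensen's inequality gives

$$\mathbb EV(v')\le\frac1{\sqrt{2n}}+\frac{\sqrt3}2V(v).$$

Since $V(\mathbf 1)=n^{-1/2}$, the mean of $V$ is at most $\eta=6/\sqrt n\le1$ at all times. A step from $v\neq\mathbf 0$ reaches $\mathbf 0$ with probability $2^{-e(v)}\le V(v)$. The probability of first reaching $\mathbf 0$ at any prescribed time is therefore at most $\eta$.

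*Conclusion.* Classify paths by the set $I\subset\{0,\dots,m-1\}$ of times at which they switch between zero and nonzero. Such paths complete $\lfloor|I|/2\rfloor$ excursions, each of total weight at most $\eta$. A final unfinished excursion has total weight at most 1. Therefore

$$d\alpha^n\le\sum_I\eta^{(|I|-1)/2}=\eta^{-1/2}(1+\sqrt\eta)^m.$$

Taking $n=\lceil m^{4/5}\rceil+36$ gives $\log d=O_\alpha(m^{4/5})$. $\square$
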